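# Offline Pricing and Demand Learning without Inventory Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline pricing when past sales were censored by inventory, but neither the inventory levels nor the stock-outs were recorded. Demand is linear in price and features, with an additive i.i.d. shock of unknown distribution. Features, coefficients and inventories are bounded. The hidden inventory may depend arbitrarily on the features, a base price and the past, but not on the current shock. In each period a fair coin, which the inventory does not anticipate, decides whether the base price is raised by $\rho$.

Under a rank condition, we prove that this coin replaces the inventory record. With i.i.d. data, sales alone determine exactly the same set of demand models as sales and inventories together, and a polynomial-time algorithm approaches the minimax revenue loss of a retailer with complete records. For every shock distribution, even with adaptively chosen inventories, the algorithm estimates the demand coefficients from $N$ periods with error $\tilde O(1/(\rho\sqrt N))$. If the shock has a bounded density and a fixed fraction of the data reaches the top of the observable range, then $\tilde O(\rho^{-2}\varepsilon^{-2})$ periods suffice to come within $\varepsilon$ of the minimax loss. This dependence on $\rho$ and $\varepsilon$ is optimal in the worst case, up to logarithms.

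*Key words:* price optimization, demand censoring, unobserved stock-outs, offline learning, finite-sample analysis

## 1. Introduction

A day of weak sales has two explanations: few customers wanted the product, or the shelf was empty. The two call for opposite price changes. Methods for censored demand tell them apart by consulting the inventory record.

That record is often missing or wrong. Many scanner datasets contain only prices and quantities sold, and DeHoratius and Raman (2008) found errors in 65% of the inventory records they examined at one retailer. Without the record, the analyst knows neither where an observation was censored nor whether it was censored at all.

Bu, Simchi-Levi and Wang (2023) determined what can be achieved in offline pricing with perfect records. The data reveal the demand distribution up to an *observable boundary*, and the unknown tail beyond it determines a *minimax revenue loss*. We show that a small random price perturbation makes the same boundary and the same loss attainable with no inventory information.

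### 1.1. Model Overview and Research Question

In each historical period, the features, a base price and an inventory level are fixed by an unknown mechanism. This mechanism may involve carry-over, lead times, shrinkage, or extra stocking ahead of promotions. A fair coin then decides whether the posted price is the base price or the base price plus $\rho$. The analyst sees the features, the base price, the coin and the sales, and must choose a price for a new period with a given inventory. We ask:

(1) How much demand information is permanently lost with the inventory record?

(2) Can the remaining information be extracted efficiently, and how much more data does this take?

### 1.2. Key Challenges

(1) The hidden inventory can move with the features and the base price. A dependence of sales on these variables may therefore come entirely from stocking decisions.

(2) The Kaplan–Meier, Buckley–James and censored quantile estimators need censoring indicators or censoring levels. Neither is available here.

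(3) The inventory process has no parametric form and reacts to past sales, so we cannot estimate it first and then correct for it.

### 1.3. Main Results and Contributions

All results concern the linear model of Section 2. The positive results need a rank condition: the features and base price must vary in every direction among periods in which a stock-out is not certain.

**No loss of identification.** With i.i.d. data, the demand models consistent with sales alone are exactly those consistent with sales and inventories (Theorem 1). Without features, three distinct posted prices can suffice. The conclusion fails if the coin is removed or the base price is constant (Proposition 2).

**An estimator that needs no censoring information.** We compare periods in pairs through the minimum of their residual sales. A *swap inequality* shows that the resulting vector field points toward the true coefficients, whatever the hidden inventories are. This gives a polynomial-time estimator with error $\tilde O(1/(\rho\sqrt N))$ for adaptive data and any shock distribution (Theorem 2).

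**Pricing guarantee.** A product-limit estimator without censoring indicators then recovers the shock distribution. We bound the worst-case revenue loss in finite samples (Theorem 3). With i.i.d. data, this loss converges to the complete-record minimax loss for every shock distribution (Corollary 1).

**The statistical value of the record.** With a bounded density and enough observations at the boundary, $\tilde O(\rho^{-2}\varepsilon^{-2})$ periods give excess loss $\varepsilon$. We construct a family of such instances on which $\Omega(\rho^{-2}\varepsilon^{-2})$ periods are necessary without records, while $O(\varepsilon^{-2})$ suffice with them (Theorem 4).

### 1.4. Related Literature

The ambiguity set, the minimax revenue loss and its reduction to an optimistic and a pessimistic distribution are due to Bu et al. (2023). They use repeated price–inventory pairs without features. Offline inventory decisions under censoring are studied by Hssaine and Sinclair (2024), Kumar and Mouchtaki (2026), Han et al. (2026) and Chen et al. (2026), and jointly with pricing by Gundem and Qi (2025). Xu et al. (2025) and Zhang et al. (2026) study online pricing with adversarial inventories. In these works the learner sees the inventory levels. Mersereau (2015) analyzes the bias that inaccurate records cause in demand estimation.

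Observing only the smaller of demand and supply is the disequilibrium problem of Fair and Jaffee (1972). Classical solutions use parametric likelihoods (Maddala and Nelson 1974, Nelson 1977) or information from price adjustments (Mayer 1989). Cherapanamjeri et al. (2023), Gaitonde and Mossel (2024) and Zhou (2026) give finite-sample algorithms when the binding regime is unobserved. They require i.i.d. Gaussian covariates and a linear model for every regime. We allow adaptive covariates and leave the supply rule unmodeled. In exchange we need the coin, and we exclude dependence between supply and the current demand shock, which the last two papers permit.

Several ingredients have precedents. Nambiar et al. (2019) use random price shocks against model misspecification. Heckman and Honoré (1989) and Lewbel and Linton (2002) identify latent distributions from variation in regressors, with an observed cause of failure and a known censoring point, respectively. Our estimator is inspired by the pairwise estimators of Honoré and Powell (1994) and Fygenson and Ritov (1994), which use censoring information. To our knowledge, the use of a price swap to remove hidden censoring is new.

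### 1.5. Structure and Notations

Section 2 gives the model, and Section 3 treats identifiability. Section 4 presents the algorithm, Section 5 its guarantees, and Section 6 concludes. Proofs are in the Appendix.

Norms are Euclidean, and $C$ denotes an absolute constant that may change between lines. The notation $\tilde O$ hides logarithms and all parameters other than $N$, $\rho$ and $\varepsilon$.

## 2. Model Formulation

Demand at features $z\in\mathbb R^{d-1}$ and price $p$ is $\xi+\beta^\top z-bp$. The coefficient vector $\theta=(\beta,-b)$ and the c.d.f. $F$ of $\xi$ are unknown. Write $G(u)=\mathbb P[\xi>u]$.

A *target* consists of features $z_0$, an inventory $y_0\in[0,1]$, and a price range $[\underline p,\overline p]\subset(0,1]$ with $\|(z_0,\overline p)\|\le1$. The expected revenue and the revenue loss of a price in this range are

$$R_F(p)=p\,\mathbb E_F\big[\min\{\xi+\beta^\top z_0-bp,\;y_0\}\big],\qquad L_F(p)=\max_{p'\in[\underline p,\overline p]}R_F(p')-R_F(p).$$

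### 2.1. Offline Data without Inventory Records

Period $t\in\{1,\dots,N\}$ has features $z_t$, a base price $q_t$, an inventory $y_t$ and a coin $\sigma_t\in\{0,1\}$. The posted price is $q_t+\rho\sigma_t$, where $\rho\in(0,1]$ is known. With $x_t=(z_t,q_t)$ and $\tau=b\rho$, demand and sales are

$$D_t=\xi_t+\theta^\top x_t-\tau\sigma_t,\qquad S_t=\min\{D_t,y_t\}.$$

The dataset is $\{(x_t,\sigma_t,S_t)\}_{t\le N}$, with $N\ge2$.

**Assumption 1.**

(a) There is a filtration $(\mathcal H_t)$ such that $(x_t,y_t)$ is $\mathcal H_{t-1}$-measurable and $(\sigma_t,\xi_t)$ is $\mathcal H_t$-measurable. The coin is fair, $\xi_t\sim F$, and $\sigma_t$, $\xi_t$ and $\mathcal H_{t-1}$ are mutually independent.

(b) We have $b>0$ and $\|\theta\|\le1$. Almost surely, $\|x_t\|\le1$, $0\le y_t\le1$ and $D_t\ge0$.

This assumption is in force throughout. Any known bounds can be reduced to one by a change of units. Nonnegative demand implies that, almost surely,

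$$\operatorname{ess\,inf}\xi\ \ge\ \tau-\theta^\top x_t\ >\ -1.\tag{1}$$

We call the model *stationary* if the tuples $(x_t,y_t,\sigma_t,\xi_t)$ are i.i.d.

### 2.2. Data Metrics

Let $Q$ be a distribution of pairs $(x,y)$. It will be either the law of $(x_t,y_t)$ in a stationary model or the empirical distribution $Q_N$ of the realized pairs. For a pair $(x,y)$, let $c=y-\theta^\top x$. Let $\gamma=\mathbb P[\xi<c]$, the chance of avoiding a stock-out at the base price. With primes denoting an independent draw from $Q$, define

$$\kappa(Q)=\text{the smallest eigenvalue of }\ \mathbb E\big[\min\{\gamma,\gamma'\}^2(x-x')(x-x')^\top\big],$$

$$\lambda(Q)=\tau+\operatorname{ess\,sup}_Qc,\qquad \lambda_\alpha(Q)=\tau+\sup\{u:\ Q[c>u]\,G(u)\ge\alpha\}\quad(0<\alpha\le1).$$

The *rank condition* is $\kappa>0$. It holds exactly when $x$ is not confined to an affine hyperplane on the event $\{\gamma>0\}$. Taking the trace shows that $\kappa\le2$.

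The quantity $\lambda$ is the observable boundary: even a retailer who records inventories never sees a shock at or above it. The *effective boundary* $\lambda_\alpha\le\lambda$ discards levels reached by less than a fraction $\alpha$ of the data. Our algorithm knows none of these quantities.

## 3. Identifiability without Inventory Records

### 3.1. Ambiguity Set and Minimax Revenue Loss

For $\ell\ge-2$, let $\mathcal F(\ell)$ be the set of c.d.f.s that agree with $F$ on $(-\infty,\ell)$. Following Bu et al. (2023), define

$$W_\ell(p)=\sup_{F'\in\mathcal F(\ell)}L_{F'}(p),\qquad \Delta(\ell)=\min_{p\in[\underline p,\overline p]}W_\ell(p).$$

Both are nonincreasing in $\ell$. The benchmark for a retailer with complete records is $\Delta(\lambda)$.

With $\mu(p)=\theta^\top(z_0,p)\in[-1,1]$, the revenue $R_F(p)$ equals

$$R(p;\theta,G):=p\Big(\mu(p)-2+\int_{-2}^{y_0-\mu(p)}G(u)\,du\Big).\tag{2}$$

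Let $G^\ell_{\min}$ and $G^\ell_{\max}$ equal $G$ below $\ell$. From $\ell$ on, let them equal $0$ and $\mathbb P[\xi\ge\ell]$, respectively. Through (2) they define the pessimistic and optimistic revenues $R^\ell_{\min},R^\ell_{\max}$, with losses $L^\ell_{\min},L^\ell_{\max}$.

**Proposition 1.** *(i)* $W_\ell(p)=\max\{L^\ell_{\min}(p),L^\ell_{\max}(p)\}$.

*(ii) For $\ell\le\ell'$,* $\ \Delta(\ell)-\Delta(\ell')\le2\int_\ell^{\ell'}G(u)\,du+8\,\mathbb P[\ell\le\xi<\ell']$.

Part (i) is Proposition 7 of Bu et al. (2023). We include a short proof.

### 3.2. The Swap Inequality

For a candidate $\vartheta$ with $\|\vartheta\|\le1$, write $v=(\theta-\vartheta)^\top x$. The residual sales in period $t$ are

$$e_t(\vartheta):=S_t-\vartheta^\top x_t=v_t+\min\{\xi_t-\tau\sigma_t,\;c_t\}\ \in[-1,2].\tag{3}$$

Take two periods, exactly one of which has the raised price, and consider the smaller of their residuals. If $\vartheta=\theta$, this minimum equals $\min\{\xi-\tau,\xi',c,c'\}$ in law, whichever period has the raised price. The two hidden inventories enter symmetrically.

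If $\vartheta\neq\theta$, one residual is shifted down relative to the other. Giving that same period the raised price then lowers the expected minimum. The next lemma measures this effect.

**Lemma 1 (Swap inequality).** *Let $\xi,\xi'$ be i.i.d. and bounded below. For $a,\tau\ge0$ and $k\in\mathbb R$,*

$$\mathbb E\min\{\xi-\tau,\xi'-a,k\}-\mathbb E\min\{\xi,\xi'-a-\tau,k\}\ \ge\ \frac12\int_{|a-\tau|}^{a+\tau}\mathbb P\big[|\xi-\xi'|<r,\ \xi<k+a\big]\,dr.$$

Nonnegativity of the left side is an instance of the Schur concavity of symmetric concave functions (Marshall et al. 2011). The explicit lower bound lets us avoid assumptions on $F$.

For independent draws $(x,y),(x',y')$ from $Q$ and independent shocks $\xi,\xi'$, define

$$U_Q(\vartheta)=\mathbb E\Big[(x-x')\big(1+\min\{\xi-\tau+v,\ \xi'+v',\ c+v,\ c'+v'\}\big)\Big].\tag{4}$$

**Lemma 2.** *We have $U_Q(\theta)=0$, and for every $\|\vartheta\|\le1$,*

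$$\langle\theta-\vartheta,\,U_Q(\vartheta)\rangle\ \ge\ \frac{\tau\,\kappa(Q)}{12}\,\|\theta-\vartheta\|^2.$$

### 3.3. Exact Characterization

**Theorem 1 (Sales alone identify as much as complete records).** *Consider a stationary model $(\theta,F,Q)$ with $\kappa(Q)>0$. A pair $(\theta',F')$ is part of some stationary model that generates the same law of $(x,\sigma,S)$ if and only if*

$$\theta'=\theta\quad\text{and}\quad F'\in\mathcal F(\lambda(Q)).$$

*The same characterization holds for the law of $(x,\sigma,S,y)$.*

Without features, the base prices $q$ and $q+\rho$ satisfy the rank condition as long as a stock-out is not certain at either. Three posted prices then suffice. Neither source of price variation can be dropped.

**Proposition 2.** *In each of the following cases, there are stationary models without features that have different values of $b$ and the same law of $(x,\sigma,S)$:*

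*(i) the coin is removed ($\rho=0$), although $\kappa>0$;*

*(ii) $\rho\in(0,1/2]$ is given and the base price is constant, although a stock-out is not certain at either posted price.*

## 4. Data-Driven Algorithm without Inventory Records

### 4.1. Algorithm Description

Let $h=1/N$ and $\mathcal U=h\mathbb Z\cap[-2,2]$. Let $\mathcal G$ be the set of points in the unit ball of $\mathbb R^d$ whose coordinates are multiples of $h/d$. For $k\in\{0,1\}$, define the observable quantities

$$U(\vartheta)=\frac4{N^2}\sum_{t:\sigma_t=1}\ \sum_{s:\sigma_s=0}(x_t-x_s)\big(1+\min\{e_t(\vartheta),e_s(\vartheta)\}\big),$$

$$A_k(u;\vartheta)=\frac2N\sum_{t=1}^N\mathbb 1\{\sigma_t=k,\ e_t(\vartheta)>u\}.$$

---

**Algorithm 1: Sales-Only Algorithm for Pricing (SOAP)**

**Input:** the data, $\rho$, a target, a threshold $\alpha\in(0,1/2]$ and a window $w\in[h,1/2]$.

**Step 1: estimating $\theta$.** Start from $\vartheta_1=0$, and let $\vartheta_{i+1}$ be the projection of $\vartheta_i+U(\vartheta_i)/N$ onto the unit ball. Average $\vartheta_1,\dots,\vartheta_{N^2}$, and round each coordinate toward zero to obtain $\hat\theta=(\hat\beta,-\hat b)\in\mathcal G$.

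**Step 2: estimating $G$.** Write $A_k(u)=A_k(u;\hat\theta)$. Set

$$\hat\tau=h\max\{1,\lceil\rho\hat b/h\rceil\},\qquad \hat u=\max\{u\in\mathcal U:A_0(u)\ge\alpha\},\qquad\hat\lambda=\hat u+\hat\tau.$$

If $\hat u$ does not exist, output any price. For $u\in h\mathbb Z$ with $u\le\hat\lambda$, set

$$\hat G(u)=\prod_{j\ge1:\ u-j\hat\tau\ge-2}\min\Big\{1,\ \frac{A_1(u-j\hat\tau)}{A_0(u-j\hat\tau)}\Big\},$$

and extend $\hat G$ as a right-continuous step function.

**Step 3: computing the price.** Let $\hat m=\frac1w\int_{\hat\lambda-w}^{\hat\lambda}\hat G(u)\,du$. Let $\hat G_{\min}$ and $\hat G_{\max}$ equal $\hat G$ below $\hat\lambda$, and equal $0$ and $\hat m$, respectively, from $\hat\lambda$ on. Let $\hat L_{\min},\hat L_{\max}$ be the losses of the revenue functions $R(\cdot\,;\hat\theta,\hat G_{\min})$ and $R(\cdot\,;\hat\theta,\hat G_{\max})$.

**Output:** a price $\hat p\in[\underline p,\overline p]$ that minimizes $\max\{\hat L_{\min},\hat L_{\max}\}$.

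---

The functions in Step 3 are piecewise quadratic with $O(N)$ pieces. The whole algorithm therefore uses a number of operations polynomial in $N$ and $d$.

### 4.2. Illustration for Step 1

Two periods need not be independent, since today's inventory depends on yesterday's coin and sales. However, $U$ is an integral of products of single sums, and each sum is a martingale plus a predictable term. This lets us compare $U$ with $U_{Q_N}$ and apply Lemma 2 to the realized hidden inventories.

For $\delta\in(0,1)$, define

$$\zeta=4\sqrt{\frac{(d+1)\log(20dN)+\log(1/\delta)}{N}},\qquad \eta=\frac{640\,\zeta}{b\rho\,\kappa(Q_N)},$$

with $\eta=\infty$ if $\kappa(Q_N)=0$.

**Theorem 2 (Convergence of the coefficients).** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-\delta$ on which $\|\hat\theta-\theta\|\le\eta$.*

The theorem needs no stationarity, and $F$ may be discrete, continuous or mixed.

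### 4.3. Illustration for Steps 2 and 3

By (3), $A_k(u;\theta)$ is close to $Q_N[c>u]\,G(u+k\tau)$. The hidden factor $Q_N[c>u]$ is common to both coin outcomes. Hence $A_1/A_0$ estimates $G(u+\tau)/G(u)$, and the product of these ratios telescopes to $G$. The construction resembles that of Kaplan and Meier (1958), with the coin doing the work of the censoring indicator.

**Lemma 3 (Convergence of the distribution).** *Evaluate $\lambda$ and $\lambda_{2\alpha}$ at $Q_N$. On $\mathcal E$, if $\eta\le\alpha b/8$, then:*

*(i) $\hat u$ exists and $\lambda_{2\alpha}-4\eta\le\hat\lambda\le\lambda+3\eta$;*

*(ii) $\int_{-2}^{\hat\lambda}|\hat G-G|\le C\eta/(\alpha\tau)$;*

*(iii) if $F$ has a density bounded by $\bar f$, then $\sup_{[-2,\hat\lambda]}|\hat G-G|\le C(1+\bar f)\eta/(\alpha b)$.*

The product has of order $1/\rho$ factors, each affected by the error in $\hat\theta$. Part (iii) shows that these errors do not accumulate. Step 3 then applies the pricing rule of Bu et al. (2023) to the new estimates.

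## 5. Finite-Sample Probability Bounds

### 5.1. Upper Bound

**Theorem 3 (Worst-case revenue loss).** *Under Assumption 1, evaluate $\lambda$ and $\lambda_{2\alpha}$ at $Q_N$. With probability at least $1-\delta$, if $\eta\le\alpha b/8$, then the following hold for all targets simultaneously.*

*(i) For any $F$, with $\ell_0=\lambda_{2\alpha}-4\eta$,*

$$W_\lambda(\hat p)\le\Delta(\ell_0)+C\Big(\frac{\eta}{\alpha\tau w}+\mathbb P[\ell_0-w<\xi<\lambda]\Big).$$

*(ii) If $F$ has a density bounded by $\bar f$ and $w=h$, then*

$$W_\lambda(\hat p)\le\Delta(\lambda_{2\alpha})+\frac{C(1+\bar f)}{\alpha\,b^2\,\kappa(Q_N)}\cdot\frac1\rho\sqrt{\frac{d\log(20dN)+\log(1/\delta)}N}.$$

We have $\lambda_{2\alpha}=\lambda$ when the fraction of periods with the largest $c_t$, multiplied by their stock-out probability at the base price, is at least $2\alpha$. In that case, part (ii) gives $W_\lambda(\hat p)\le\Delta(\lambda)+\varepsilon$ with $N=\tilde O(\rho^{-2}\varepsilon^{-2})$.

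Part (i) covers discrete shocks. If $\lambda_{2\alpha}=\lambda$ and $F$ has no mass in $[\lambda-2w,\lambda)$ for a fixed $w$, then part (i) and Proposition 1(ii) give excess loss $\tilde O(\rho^{-2}N^{-1/2})$. Convergence itself needs no condition on $F$ or on the boundary.

**Corollary 1.** *In any stationary model with $\kappa(Q)>0$, SOAP with $\alpha=w=\min\{1/2,N^{-1/8}\}$ satisfies $W_{\lambda(Q)}(\hat p)\to\Delta(\lambda(Q))$ in probability.*

In such models, vanishing worst-case loss is therefore achievable from sales alone exactly when it is achievable with complete records. By Proposition 1(i), this happens exactly when the optimistic and pessimistic revenues share a maximizer.

### 5.2. Lower Bound

**Theorem 4 (The cost of missing records).** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for every $\rho\in(0,1/8]$, there are a target and a family of stationary models without features with the following properties.*

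*(i) Each model has $b\in[1/2,2/3]$, a shock density bounded by $1/c_0$, $\kappa\ge c_0$ and $\lambda_{c_0}=\lambda$.*

*(ii) Let $0<\varepsilon\le\varepsilon_0$ and $0<\delta<1/4$. Suppose an algorithm sees only $\{(x_t,\sigma_t,S_t)\}_{t\le N}$ and, in every model of the family, outputs a price with $W_\lambda\le\Delta(\lambda)+\varepsilon$ with probability at least $1-\delta$. Then*

$$N\ge c_0\,\rho^{-2}\varepsilon^{-2}\log\frac1{4\delta}.$$

*(iii) If inventories are also observed, $C\varepsilon^{-2}\log(2/\delta)$ periods suffice for this guarantee on the family.*

The models in this family have $\Delta(\lambda)>0$. We do not claim that the rate is optimal on instances with $\Delta(\lambda)=0$, or that the dependence on $d$, $b$, $\kappa$ and $\alpha$ is optimal.

## 6. Conclusion and Future Research

In the linear model, under the rank condition, one unanticipated coin flip per period reveals everything about demand that inventory records would reveal. The records remain useful because they save data, by a factor of order $\rho^{-2}$ on the instances of Theorem 4. A retailer who distrusts her records can randomize a small coupon after stocking decisions are made, and leave her replenishment process unchanged.

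Two assumptions are essential to our proofs. The inventory must be independent of the current shock, which rules out stocking on private forecasts of that shock. The coin must also shift demand by the same amount in every period. It would be valuable to learn what survives when either assumption is relaxed, and to test the method on field data.

## Appendix A: Proofs for Section 3

### A.1. Proof of Proposition 1

(i) The pessimistic revenue arises from moving the mass of $[\ell,\infty)$ to the point $\ell$. The optimistic revenue arises from moving it to $\max\{\ell,2\}$. Both distributions lie in $\mathcal F(\ell)$, which gives "$\ge$".

For $p'>p$, consider the function

$$u\mapsto p'\min\{u+\mu(p'),y_0\}-p\min\{u+\mu(p),y_0\}.$$

Its successive slopes are $p'-p$, $p'$ and $0$, so it is nondecreasing, and it is constant on $[2,\infty)$. Hence, for $F'\in\mathcal F(\ell)$, the difference $R_{F'}(p')-R_{F'}(p)$ is at most its optimistic value when $p'>p$. It is at most its pessimistic value when $p'<p$. Maximizing over $p'$ gives "$\le$".

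(ii) We have $\int|G_{\min}^\ell-G_{\min}^{\ell'}|=\int_\ell^{\ell'}G$, and pointwise $|G^\ell_{\max}-G^{\ell'}_{\max}|\le\mathbb P[\ell\le\xi<\ell']$. The integral in (2) runs over an interval of length at most 4. A uniform change of a revenue function changes its loss by at most twice as much. Now apply (i). ∎

### A.2. Proof of Lemma 1

Let $m=(a+\tau)/2$ and

$$\psi(s)=\mathbb E\min\{\xi-m-s,\ \xi'-m+s,\ k\}.$$

The function $\psi$ is Lipschitz, and it is even because $\xi$ and $\xi'$ are exchangeable. The left side of the lemma equals $\psi(|a-\tau|/2)-\psi(m)$.

Ties among the three terms have probability zero for all but countably many $s$. For the remaining $s>0$, differentiate, and exchange $\xi$ and $\xi'$ in the second term:

$$-\psi'(s)=\mathbb P[\xi-\xi'<2s,\ \xi<k+m+s]-\mathbb P[\xi-\xi'<-2s,\ \xi<k+m-s].$$

The second event is contained in the first, and their difference contains $\{|\xi-\xi'|<2s,\ \xi<k+m+s\}$. For $s\ge|a-\tau|/2$ we have $m+s\ge a$. Integrate over $s\in[|a-\tau|/2,m]$ and substitute $r=2s$. ∎

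### A.3. Proof of Lemma 2

Fix the two pairs and, taking expectations over the shocks only, let

$$\Phi=\mathbb E\min\{\xi-\tau+v,\ \xi'+v',\ c+v,\ c'+v'\}-\mathbb E\min\{\xi+v,\ \xi'-\tau+v',\ c+v,\ c'+v'\}.$$

Exchanging the two draws in (4) gives $U_Q(\vartheta)=\frac12\mathbb E[(x-x')\Phi]$. If $\vartheta=\theta$, then $v=v'=0$, and $\Phi=0$ by exchangeability of the shocks.

For general $\vartheta$, we claim that

$$(v-v')\,\Phi\ge\frac\tau6\min\{\gamma,\gamma'\}^2(v-v')^2.\tag{5}$$

Both sides are symmetric in the two pairs, so assume $a=v-v'\ge0$. Note that $a\le4$. Subtracting $v$ inside both minima shows that $\Phi$ is the left side of Lemma 1 with $k=\min\{c,c'-a\}$. Moreover, $k+a\ge\underline c:=\min\{c,c'\}$.

By (1) and $y,y'\le1$, we have $\xi\ge\underline c-1$ almost surely. Thus $[\underline c-1,\underline c)$ has probability $\min\{\gamma,\gamma'\}$. For $0<r\le a+\tau\le5$, split this interval into $n=\lceil1/r\rceil\le6/r$ equal half-open cells. By the Cauchy–Schwarz inequality, $\xi$ and $\xi'$ fall in a common cell with probability at least $\min\{\gamma,\gamma'\}^2/n$. On that event, $|\xi-\xi'|<r$ and $\xi<k+a$. Lemma 1 gives

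$$\Phi\ge\frac{\min\{\gamma,\gamma'\}^2}{12}\int_{|a-\tau|}^{a+\tau}r\,dr=\frac{a\tau}6\min\{\gamma,\gamma'\}^2,$$

which proves (5). The lemma follows because $\langle\theta-\vartheta,U_Q(\vartheta)\rangle=\frac12\mathbb E[(v-v')\Phi]$ and $v-v'=(\theta-\vartheta)^\top(x-x')$. ∎

### A.4. Proof of Theorem 1

Suppose $(\theta',F',Q')$ generates the same law of $(x,\sigma,S)$. By (3), for two independent periods,

$$U_Q(\vartheta)=\mathbb E\big[(x_1-x_2)(1+\min\{e_1(\vartheta),e_2(\vartheta)\})\ \big|\ \sigma_1=1,\ \sigma_2=0\big].$$

This field depends only on the observable law, so the two models share it. Lemma 2 for the second model shows that it vanishes at $\theta'$. Lemma 2 for the first model then forces $\theta'=\theta$. In particular, the models share $\tau$.

Let $G'=1-F'$. Computing $\mathbb P[e_t(\theta)>u\mid\sigma_t=k]$ in both models gives

$$Q[c>u]\,G(u+k\tau)=Q'[c>u]\,G'(u+k\tau),\qquad k=0,1.\tag{6}$$

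Suppose $G(u)=G'(u)$ and $u+\tau<\lambda$, so that $Q[c>u]>0$. We show that $G(u+\tau)=G'(u+\tau)$.

- If $G(u)=0$, both functions also vanish at $u+\tau$.
- If $G(u)>0$, then (6) with $k=0$ gives $Q'[c>u]=Q[c>u]$, and (6) with $k=1$ gives the claim.

By (1), both functions equal one on $(-\infty,-1]$. Induction in steps of $\tau$ yields $F'\in\mathcal F(\lambda)$.

Conversely, let $F'\in\mathcal F(\lambda)$, and keep $\theta$ and $Q$. We have $S=\theta^\top x-\tau\sigma+\min\{\xi,c+\tau\sigma\}$ and $c+\tau\sigma\le\lambda$. Hence the law of $(x,\sigma,S,y)$ is unchanged. In particular sales, and therefore demands, remain nonnegative. Since equality of the laws of $(x,\sigma,S,y)$ implies equality of the laws of $(x,\sigma,S)$, both characterizations follow. ∎

### A.5. Proof of Proposition 2

For (i), take $\rho=0$ in the family constructed in Appendix C.3. The sales hazard (11) then does not depend on $b$.

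For (ii), let $q=1-\rho$ and $b\in[1/2,1]$. Let demand at the base price have hazard rate $\phi_b(s)=\rho\lfloor s/(b\rho)\rfloor$ on $s\ge0$. This demand is at least $b\rho$, so demand at the raised price is nonnegative.

Let the inventory have hazard rate $2-\phi_b(s)\ge0$ on $[0,1)$, with its remaining mass at 1. Hazard rates add under independent minima, so on $[0,1)$ the sales have hazard rate

$$2-\phi_b(s)+\phi_b(s+b\rho\sigma)=2+\rho\sigma.$$

This does not depend on $b$. Since $b\rho<1$, a stock-out is not certain at either price. ∎

## Appendix B: Proofs for Section 4

### B.1. Proof of Theorem 2

We use Theorem 3.5 of Pinelis (1994) in the following form. If $M_N$ is a sum of $N$ martingale differences in a Euclidean space, each of norm at most $K$, then $\mathbb P[\|M_N\|\ge r]\le2\exp(-r^2/(2NK^2))$.

**Step 1. Concentration.** Define vectors in $\mathbb R\times\mathbb R^d$ by

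$$Z_k(u;\vartheta)=(A_k,B_k)=\frac2N\sum_t\mathbb 1\{\sigma_t=k,\ e_t(\vartheta)>u\}\,(1,x_t),$$

$$\bar Z_k(u;\vartheta)=(\bar A_k,\bar B_k)=\frac1N\sum_t\mathbb 1\{c_t+v_t>u\}\,G(u-v_t+k\tau)\,(1,x_t).\tag{7}$$

For fixed $(k,u,\vartheta)$, Assumption 1 and (3) show that $N(Z_k-\bar Z_k)$ is a sum of martingale differences of norm at most $2\sqrt2$. Let $\mathcal E$ be the event that $\|Z_k-\bar Z_k\|\le\zeta$ for all $k\in\{0,1\}$, $u\in\mathcal U$ and $\vartheta\in\mathcal G$. By the union bound,

$$\mathbb P[\mathcal E^c]\le4(4N+1)(2dN+1)^de^{-N\zeta^2/16}\le\delta.$$

From now on we work on $\mathcal E$ and write $\kappa=\kappa(Q_N)$, which we may assume is positive. Note that $h\le\zeta$.

**Step 2. Approximation of the field.** For $e,e'\in[-1,2]$, we have $1+\min\{e,e'\}=\int_{-1}^2\mathbb 1\{e>u\}\mathbb 1\{e'>u\}\,du$. Therefore

$$U=\int_{-1}^2(B_1A_0-A_1B_0)\,du,\qquad U_{Q_N}=\int_{-1}^2(\bar B_1\bar A_0-\bar A_1\bar B_0)\,du.$$

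As functions of $u$, $Z_k$ and $\bar Z_k$ have total variation at most $2\sqrt2$ and $\sqrt2$. So for $\vartheta\in\mathcal G$,

$$\int_{-1}^2\|Z_k-\bar Z_k\|\,du\le3\zeta+3\sqrt2\,h\le8\zeta.$$

Since $A_k,\|B_k\|\le2$ and $\bar A_k,\|\bar B_k\|\le1$, it follows that $\|U-U_{Q_N}\|\le48\zeta$ on $\mathcal G$. Both fields are 2-Lipschitz in $\vartheta$, and every point of the unit ball is within $h$ of $\mathcal G$. Hence $\|U-U_{Q_N}\|\le52\zeta$ on the whole ball.

**Step 3. The iteration.** We use the standard projected-gradient argument (Zinkevich 2003). Since $\|U\|\le6$,

$$\|\vartheta_{i+1}-\theta\|^2\le\|\vartheta_i-\theta\|^2-\frac2N\langle\theta-\vartheta_i,U(\vartheta_i)\rangle+\frac{36}{N^2}.$$

Summing over $i\le N^2$ shows that the average of $\langle\theta-\vartheta_i,U(\vartheta_i)\rangle$ is at most $19/N$. Let $r^2$ be the average of $\|\vartheta_i-\theta\|^2$. Lemma 2 for $Q_N$, together with Step 2, gives

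$$\frac{\tau\kappa}{12}\,r^2\le52\,\zeta r+\frac{19}N.$$

Because $\tau\kappa\le2$ and $\zeta\ge4/\sqrt N$,

$$r\le\frac{624\,\zeta}{\tau\kappa}+\sqrt{\frac{228}{N\tau\kappa}}\le\frac{630\,\zeta}{\tau\kappa}.$$

Finally, $\|\hat\theta-\theta\|\le r+h\le\eta$. ∎

### B.2. Proof of Lemma 3

All quantities are now evaluated at $\vartheta=\hat\theta\in\mathcal G$. Theorem 2, the bound $\kappa\le2$ and the condition $\eta\le\alpha b/8$ give

$$|v_t|\le\eta,\qquad h\le\zeta\le\tau\eta\le\alpha,\qquad|\hat\tau-\tau|\le\rho\eta+h\le2\rho\eta,\qquad\tau/2\le\hat\tau\le1.\tag{8}$$

**Step 1. The boundary.** Let $u^*=\lambda_{2\alpha}-\tau\in[-1,2]$, and choose $u\in\mathcal U$ with $u^*-\eta-h\le u<u^*-\eta$. By (7),

$$\bar A_0(u)\ge Q_N[c>u+\eta]\,G(u+\eta)\ge2\alpha.$$

Thus $A_0(u)\ge\alpha$, so $\hat u$ exists and $\hat u\ge u^*-2\eta$. Also, $A_0(\hat u)>0$ implies $\hat u<\max_tc_t+\eta$. Adding $\hat\tau$ and using (8) proves (i).

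**Step 2. An error identity.** Fix a grid point $u\in[-2,\hat\lambda]$. Let $u_0<\dots<u_J=u$ have spacing $\hat\tau$, with $u_0\in[-2,-2+\hat\tau)$. Since $\hat\lambda\le3$, we have $J\le10/\tau$. Moreover, $G(u_0)=\hat G(u_0)=1$, and $A_0(u_j)\ge\alpha$ for $j<J$.

For $j<J$, define $\hat r_j=\min\{1,A_1(u_j)/A_0(u_j)\}$ and $r_j=G(u_{j+1})/G(u_j)$, with $0/0=0$. Let $\Pi_j=\prod_{i=j}^{J-1}r_i\in[0,1]$. Telescoping $\hat G(u_j)\Pi_j$ gives the discrete Duhamel identity (cf. Gill and Johansen 1990):

$$\hat G(u)-G(u)=\sum_{j<J}\hat G(u_j)\,(\hat r_j-r_j)\,\Pi_{j+1}.\tag{9}$$

Since $\bar A_1\le\bar A_0$, the truncation at one changes $A_1/A_0$ by at most $2\zeta/\alpha$. Therefore

$$\Big|\hat r_j-r_j-\frac{\bar A_1(u_j)-r_j\bar A_0(u_j)}{A_0(u_j)}\Big|\le\frac{4\zeta}\alpha.$$

Set

$$g_{tj}=G(u_j-v_t)-G(u_j),\qquad g'_{tj}=G(u_j+\tau-v_t)-G(u_{j+1}-v_t).$$

From (7) and $G(u_{j+1})=r_jG(u_j)$,

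$$\Pi_{j+1}\big(\bar A_1(u_j)-r_j\bar A_0(u_j)\big)=\frac1N\sum_t\mathbb 1\{c_t+v_t>u_j\}\big(\Pi_{j+1}g_{t,j+1}-\Pi_jg_{tj}+\Pi_{j+1}g'_{tj}\big).$$

**Step 3. Summation by parts.** After substitution in (9), the last bracket carries the weight

$$\omega_{tj}=\hat G(u_j)\,\mathbb 1\{c_t+v_t>u_j\}\cdot\frac1{A_0(u_j)}.$$

As a sequence in $j$, this is a nonincreasing sequence in $[0,1]$ times a nondecreasing sequence in $[0,1/\alpha]$. Its total variation is at most $2/\alpha$. Summation by parts gives

$$\Big|\sum_{j<J}\omega_{tj}\big(\Pi_{j+1}g_{t,j+1}-\Pi_jg_{tj}\big)\Big|\le\frac4\alpha\max_{j\le J}|g_{tj}|.$$

Since $J\zeta\le10\eta$ by (8), we obtain

$$|\hat G(u)-G(u)|\le\frac4\alpha\Big(10\eta+\max_{t,j}|g_{tj}|+\max_t\sum_{j<J}|g'_{tj}|\Big).\tag{10}$$

**Step 4. The two bounds.** If the density is bounded by $\bar f$, then $|g_{tj}|\le\bar f\eta$ and $\sum_j|g'_{tj}|\le2J\bar f\rho\eta\le20\bar f\eta/b$. Moving off the grid adds at most $\bar fh$. This proves (iii).

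For general $F$, we have $|g_{tj}|\le\mathbb P[|\xi-u_j|\le3\eta]$ and $|g'_{tj}|\le\mathbb P[|\xi-u_{j+1}|\le3\eta]$. The parenthesis in (10) is therefore at most

$$10\eta+2\sum_{0\le i\le10/\tau}\mathbb P\big[|\xi-u+i\hat\tau|\le3\eta\big].$$

For each $i$, we have $h\sum_{u\in h\mathbb Z}\mathbb P[|\xi-u+i\hat\tau|\le3\eta]\le6\eta+h\le7\eta$. Multiply (10) by $h$ and sum over the grid points of $[-2,\hat\lambda]$. The result is at most $C\eta/(\alpha\tau)$. Passing from this sum to the integral adds at most $h$, because $G$ is monotone. This proves (ii). ∎

## Appendix C: Proofs for Section 5

### C.1. Proof of Theorem 3

Work on $\mathcal E$, which does not depend on the target. Let $\ell=\min\{\hat\lambda,\lambda\}$. By Lemma 3(i), $\ell\ge\ell_0$, $\hat\lambda-\ell\le3\eta$ and $\hat\lambda-w\ge-2$. Write $E_1=\int_{-2}^{\hat\lambda}|\hat G-G|$.

For any integrand with values in $[0,1]$, expression (2) is 1-Lipschitz in $\mu(p)$. So the two estimated revenues differ from $R^\ell_{\min}$ and $R^\ell_{\max}$, uniformly in $p$, by at most

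$$E:=\eta+E_1+3\eta+4\big|\hat m-\mathbb P[\xi\ge\ell]\big|.$$

By Proposition 1(i), the function minimized in Step 3 of SOAP is within $2E$ of $W_\ell$. Hence

$$W_\lambda(\hat p)\le W_\ell(\hat p)\le\Delta(\ell)+4E\le\Delta(\ell_0)+4E.$$

(i) On the part of $[\hat\lambda-w,\hat\lambda]$ below $\ell$, we have $0\le G-\mathbb P[\xi\ge\ell]\le\mathbb P[\ell_0-w<\xi<\lambda]$. The remaining part has length at most $3\eta$. Thus

$$\big|\hat m-\mathbb P[\xi\ge\ell]\big|\le\frac{E_1+3\eta}w+\mathbb P[\ell_0-w<\xi<\lambda],$$

and Lemma 3(ii) completes the proof.

(ii) Here $\hat m=\hat G(\hat\lambda-h)$ and $|G(\hat\lambda-h)-\mathbb P[\xi\ge\ell]|\le4\bar f\eta$. Lemma 3(iii) gives $E\le C(1+\bar f)\eta/(\alpha b)$. Proposition 1(ii) gives $\Delta(\ell_0)\le\Delta(\lambda_{2\alpha})+C(1+\bar f)\eta$. Substitute the definition of $\eta$. ∎

### C.2. Proof of Corollary 1

Take $\delta=1/N$ and write $\lambda=\lambda(Q)$. The matrix defining $\kappa(Q_N)$ is a bounded V-statistic, so $\kappa(Q_N)\to\kappa(Q)$ in probability. Hence $\eta/(\alpha w)\to0$ in probability. Also $\lambda(Q_N)\le\lambda$ almost surely, so $W_\lambda\le W_{\lambda(Q_N)}$.

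Let $\lambda^\circ=\tau+\min\{\operatorname{ess\,sup}_Qc,\ \operatorname{ess\,sup}\xi\}\le\lambda$, and fix $\ell\in(-2,\lambda^\circ)$. Any $u\in(\ell-\tau,\lambda^\circ-\tau)$ has $Q[c>u]G(u)>0$. By the law of large numbers, $\lambda_{2\alpha}(Q_N)-4\eta-w\ge\ell$ with probability tending to one. Theorem 3(i) and Proposition 1(ii) then give

$$0\le W_\lambda(\hat p)-\Delta(\lambda)\le o_{\mathbb P}(1)+C\Big(\mathbb P[\ell\le\xi<\lambda]+\int_\ell^\lambda G\Big).$$

Let $\ell\uparrow\lambda^\circ$. If $\lambda^\circ=\lambda$, the parenthesis tends to zero. Otherwise $\lambda^\circ>\operatorname{ess\,sup}\xi$, and it is eventually zero. ∎

### C.3. Proof of Theorem 4

**Step 1. The family.** Let $X\ge0$ have hazard rate $\phi(s)=384\max\{s,0\}^2$, so that $\mathbb P[X>s]=e^{-128s^3}$ for $s\ge0$. For $b\in[1/2,2/3]$, let $\xi=X+b$. Demand at a price $p\le1$ is $X+b(1-p)\ge0$.

The base price $q$ is uniform on $\{7/8-\rho,\ 1-\rho\}$. Write $r=1-q\in[\rho,1/4]$. Given $q$, the inventory has hazard rate $24-\phi(s-br)\ge0$ on $[0,1/4)$. Its remaining mass, which is at least $e^{-6}$, is placed at $1/4$.

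The shock density is bounded by an absolute constant. When $y=1/4$, we have $\gamma\ge\mathbb P[X<1/12]$ at both base prices, so $\kappa$ is at least a positive absolute constant. Next, $\lambda=1/4+b$. For $u<\lambda-\tau$, we have $Q[c>u]G(u)\ge\frac12e^{-6}e^{-2}$. This proves (i) for small $c_0$.

**Step 2. The sales laws are close.** Given $(q,\sigma)$, the hazard rate of sales on $[0,1/4)$ is

$$\chi_b(s)=24+\phi\big(s-b(r-\rho\sigma)\big)-\phi(s-br)\ \ge24.\tag{11}$$

The map $r\mapsto r\phi'(s-br)$ is 384-Lipschitz on $[0,1/4]$, so $|\partial_b\chi_b(s)|\le384\rho$. The conditional Kullback–Leibler divergence between the sales laws for $b$ and $b'$ is

$$\int_0^{1/4}\mathbb P_b[S>s\mid q,\sigma]\Big(\chi_b\log\frac{\chi_b}{\chi_{b'}}-\chi_b+\chi_{b'}\Big)ds\le\int_0^{1/4}\frac{(\chi_b-\chi_{b'})^2}{\chi_{b'}}\,ds\le1536\,\rho^2(b-b')^2.$$

The law of $(q,\sigma)$ does not depend on $b$, so the divergence between the datasets is at most $N$ times this bound.

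**Step 3. The minimax prices differ.** Take the target $y_0=1$ and $[\underline p,\overline p]=[1/2,1]$. Let $\bar\gamma=\mathbb P[X<1/4]=1-e^{-2}$, and set

$$m_0=\mathbb E\min\{X,1/4\},\qquad m_1=\big(\mathbb E[X\mathbb 1\{X<1/4\}]+1-\bar\gamma\big)/\bar\gamma.$$

Then $0<m_0<m_1<1/2$, and

$$R^\lambda_{\min}(p)=p\big(m_0+b(1-p)\big),\qquad R^\lambda_{\max}(p)=\bar\gamma\,p\big(m_1+b(1-p)\big).$$

Their maximizers $p_i=1/2+m_i/(2b)$, for $i=0,1$, are interior. By Proposition 1(i),

$$W_\lambda(p)=\max\{b(p-p_0)^2,\ \bar\gamma b(p-p_1)^2\}.$$

This is minimized at the crossing point of the parabolas between $p_0$ and $p_1$, namely $p_\Delta(b)=1/2+k_0/b$. The tangent lines at that point give $W_\lambda(p)-\Delta(\lambda)\ge k_1|p-p_\Delta(b)|$. Here

$$k_0=\frac{m_0+\sqrt{\bar\gamma}\,m_1}{2(1+\sqrt{\bar\gamma})},\qquad k_1=\frac{\bar\gamma(m_1-m_0)}{1+\sqrt{\bar\gamma}}$$

are positive absolute constants.

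**Step 4. Testing.** Let $\varepsilon_0=k_0k_1/18$, $b=1/2$ and $b'=1/2+3\varepsilon/(k_0k_1)\le2/3$. Then $|p_\Delta(b)-p_\Delta(b')|>2\varepsilon/k_1$, so no price has excess loss at most $\varepsilon$ in both models. The algorithm therefore yields a test between them with both error probabilities at most $\delta$.

By the Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence

$$2\delta\ge\tfrac12\exp\big(-1536\,N\rho^2(b-b')^2\big),$$

which proves (ii) after decreasing $c_0$ if necessary.

**Step 5. With records.** A period has posted price $7/8$ and inventory $1/4$ with probability at least $e^{-6}/4$. In such a period the stock-out probability is $\exp(-128(1/4-b/8)^3)$, whose derivative in $b$ is bounded away from zero on $[1/2,2/3]$. By Hoeffding's inequality, inverting the observed stock-out frequency in these periods, with truncation to $[1/2,2/3]$, estimates $b$ to within $C\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta$. Output $p_\Delta$ at this estimate. Both $p_\Delta$ and $W_\lambda$ are Lipschitz with absolute constants, which proves (iii). ∎
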